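# Certified Hole-Area Bounds for Planar Robot Swarms in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar swarm driven by the regularized harmonic-covariance feedback of Liu and Bhattacharya. They proved that its cumulative hole area is the limit of computable rational lower bounds, with no estimate of the running time or the gap. We compute lower and upper bounds for the area accumulated up to time $T$ in $2^{O(\log^3S)}$ bit operations. Here $S$ bounds the number of agents, the horizon, the number $m$ of requested bits, the size of the filter, and the scales of the model and initial state. The bounds are valid for every safe initial state and need no assumption on how holes evolve. Outside a set of initial states of measure at most $2^{-m}$, they differ by at most $2^{-m}$, and the algorithm also counts the holes at time $T$. The lower bounds always converge to the all-time cost. The main step is a quasi-polynomial bound, in any dimension, on the number of polynomial pieces needed to follow a system with one common force cap. A three-agent example shows that the exceptional set cannot be removed and that eventual closure cannot be decided from approximations of the data.

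## I. Introduction

Flocks, schools and robot swarms all produce global motion from local rules, and that motion is hard to predict from the rules alone. In sensor coverage, the features to be predicted are the holes in a union of moving disks, which the homology of the Čech complex detects [2]. Liu and Bhattacharya [1] introduced a distributed feedback that pulls agents together around these holes. They measure its performance by the time integral $C$ of the normalized hole area, and their main result [1, Theorem 4] constructs rational numbers increasing to $C$.

That construction sums over all $2^{\binom N2}$ graphs on $N$ agents, triangulates a region of $\mathbb R^{4N}$ with mesh below $2^{-T}$, and applies quantifier elimination. It terminates by a compactness argument. The authors leave open the problems of finding an efficient method and of weakening their assumptions on the holes.

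Related work on coverage includes simplicial repair [3] and weighted Laplacians [4]. Related computational tools include occupation measures [5], polynomial-time solvers for polynomial differential equations [6], validated integrators [7], and second-order methods for piecewise smooth fields [8]. General Lipschitz equations are PSPACE-hard to solve [9]. Sussmann [10] and Shen [11] bound the number of switchings of piecewise analytic systems, without a quantitative dependence on dimension. To our knowledge, none of these results gives a quasi-polynomial algorithm for the present system, whose dimension and number of switching surfaces both grow with $N$. We obtain three results:

- A quasi-polynomial bound on the number of polynomial pieces needed to approximate a trajectory. It applies to fields built from one minimum of many analytic functions and many $C^{1,1}$ transitions, and it needs no transversality (Section IV-C).
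- A quantitative, two-sided strengthening of [1, Theorem 4]. The running time is quasi-polynomial jointly in the swarm size, the horizon, the number of bits and the scales of the data. The finite-horizon gap is exponentially small outside an exponentially small set of initial states (Section IV-D).
- An example showing that neither convergent upper bounds nor a test for eventual closure can exist for all initial states (Section V).

Following a switching function through its Lie derivatives is a classical idea, used in [10]. Our piecewise polynomial arithmetic follows [12], [13], and alternating a contraction with a coarsening step comes from adaptive wavelet methods [14]. The principal new ingredient is the counting argument of Lemma A.

Sections II and III recall the model and controller. Section IV constructs the bounds, and Section V gives the example. Appendix A contains the auxiliary constructions, and Appendix B contains the remaining proofs.

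## II. Problem Formulation and Sensing Model

The model is that of [1]. There are $N\ge3$ agents with positions $q_i\in\mathbb R^2$ and velocities $v_i\in\mathbb R^2$, and $z=(q,v)$. For a pair $e=\{i,j\}$ with $i<j$, put $d_e=q_j-q_i$.

### A. Sensing and the Hodge Laplacian

Agent $i$ covers the open disk $B(q_i,r_s)$. For a triple $f$, let $R_f$ be the radius of the smallest disk containing its three positions. The Čech complex contains $e$ when $\|d_e\|/2<r_s$ and contains $f$ when $R_f<r_s$. Its first Betti number $\beta_1(q)$ counts the holes.

Let $\chi(x)=(1+e^{1/x-1/(1-x)})^{-1}$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. The simplex weights are
$$a_e=\chi\Big(\frac{2r_s-\|d_e\|}{\varepsilon_E}\Big),\qquad b_f=\chi\Big(\frac{r_s-R_f}{\varepsilon_F}\Big).$$
With $\overline B_1,\overline B_2$ the boundary matrices of the complete 2-complex, set
$$D_1=\overline B_1\operatorname{diag}(a_e),\qquad D_2[e,f]=\overline B_2[e,f]\,b_fa_e\prod_{e'\subset f,\ e'\ne e}a_{e'}^2,$$
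and $L_w=D_1^\top D_1+D_2D_2^\top$. The symmetric matrix $\widetilde L=2L_w/(5N-8)-I$ has spectrum in $[-1,1]$ [1, Section III-B].

### B. Agents and dynamics

For $0<a<b$, the repulsive potential and damping matrix are
$$U=\sum_e\frac g2\frac{\rho_e^4}{\tau_U^2+\rho_e^2},\quad \rho_e=\frac{(b-\|d_e\|)_+}{\|d_e\|-a},\quad D(q)=\alpha D_1D_1^\top\otimes I_2,$$
where $g,\tau_U>0$ and $\alpha\ge0$. The closed loop is
$$\dot z=F(z)=\big(v,\,-\nabla U(q)-D(q)v+F^H(q)\big).\tag{1}$$
The *clearance* of a state is $\min_e\|d_e\|-a$. A state is *safe* if its clearance is positive.

## III. Controller Structure

### A. The harmonic-covariance force

Fix a probe matrix $Z$ with $K$ columns and a Chebyshev filter $H_d=\sum_{j\le d}c^{\rm ch}_jT_j(\widetilde L)$. We allow arbitrary coefficients, including those chosen in [1]. For $\lambda_R>0$, put
$$G_i=\lambda_RI_2+\sum_{e\ni i}a_e^2\,d_ed_e^\top/\|d_e\|^2 .$$
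Let $R_i$ have column $a_eG_i^{-1}d_e/\|d_e\|^2$ for $e\ni i$ and zero columns elsewhere. With $\widehat C_i=R_iH_dZZ^\top H_dR_i^\top$ and $\kappa,c_H>0$, the regularized feedback is
$$F_i^{\rm raw}=\kappa\sum_{e=\{i,j\}}a_e\frac{d_e^\top(\widehat C_i+\widehat C_j)d_e}{2\|d_e\|^2}(q_j-q_i),$$
$$F_i^H=\lambda F_i^{\rm raw},\qquad \lambda=\frac{c_H}{\max\{c_H,\max_j\|F_j^{\rm raw}\|\}}.\tag{2}$$
Every safe initial state has a unique solution, which stays safe for all $t\ge0$ [1, Proposition 2].

### B. Fields with a single cap

The field (1) fails to be smooth when repulsion turns on, when a triangle becomes acute, and when the maximizer in (2) changes. The first two transitions are of class $C^{1,1}$. The third is only Lipschitz, but it acts through one scalar. The next definition isolates these properties. States and vector fields are measured in the maximum norm from now on.

Let $M$ be a positive integer and $\varsigma=1/(100M)$. A Lipschitz field $\widehat F$ on the cube $\|x\|_\infty<1$, in any dimension, is *$M$-admissible* if there are at most $M$ functions $\xi_\nu$, called *guards*, with the following property. For each set $\Sigma$ of guards there is a field
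$$F_\Sigma=X+Y\min_j\lambda_j,$$
with at most $M$ scalar functions $\lambda_j$, such that:

1. The maps $\xi_\nu,\lambda_j,X,Y$ are holomorphic on the unit polydisc and real at real points. They satisfy $|\xi_\nu|,|\lambda_j|\le1$ and $\|X\|_\infty,\|Y\|_\infty\le\varsigma$.
2. If $\delta\ge0$, $\xi_\nu(x)\ge-\delta$ for $\nu\in\Sigma$, and $\xi_\nu(x)\le\delta$ for $\nu\notin\Sigma$, then
$$\|\widehat F(x)-F_\Sigma(x)\|_\infty\le\varsigma(\delta^2+2^{-M}).\tag{3}$$

The maps $X,Y,\lambda_j$ may depend on $\Sigma$.

## IV. Switching Complexity and Bounds on Cumulative Hole Areas

Two questions guide this section:

1. How many polynomial pieces are needed to describe a trajectory to $n$ bits?
2. How quickly can its discontinuous hole-area cost be enclosed?

They are answered in Sections IV-C and IV-D, respectively.

### A. Holes and the hole-area cost

For $r>0$, let $A_r(q)=\bigcup_iB(q_i,r)$, and let $H_r(q)$ be the union of the bounded components of its complement. Put $h_r=|H_r|/(8Nr_s)^2$ and $h=h_{r_s}$. The costs are
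$$J_T=\int_0^Th(q(t))\,dt,\qquad C=\int_0^\infty h(q(t))\,dt .$$
Changing $r$ changes only the measurement. The dynamics always use $r_s$.

**Lemma 1.** *Let $0<r\le r'\le2r_s$. The function $h_r$ is lower semicontinuous, with values in $[0,1]$, and:*

1. *If $\max_i\|q_i-q_i'\|\le r'-r$, then $h_r(q)\le h_{r'}(q')+(r'-r)/(3r_s)$.*
2. *If no $\|d_e\|$ lies in $[2r,2r')$, then $h_{r'}(q)\le h_r(q)$.*

The proof is in Appendix B.

### B. Assumptions

As in [1], the model and the safe initial state $z_0$ are available through rational approximations. We access these as black boxes and charge time polynomial in $S_0+n$ for reading $n$ bits of a datum. Here $S_0$ is an integer such that:

- $N$, $K$, $d$, and the absolute values of all parameters, filter coefficients, entries of $Z$ and coordinates of $z_0$ are at most $S_0$;
- $r_s,\varepsilon_E,\varepsilon_F,a,b-a,g,\tau_U,\lambda_R,c_H$ and the clearance of $z_0$ are at least $1/S_0$.

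Every instance has such an $S_0$, and one can be found from the approximations. For a fixed model, let $\Omega_0$ be the set of initial states obeying these bounds. For an integer horizon $T\ge1$ and accuracy $m\ge1$, set
$$S=S_0+T+m .$$
Implied constants are absolute, except in Section V. We use none of the standing assumptions A2–A4 of [1]. Thus holes may split, merge and appear infinitely often.

### C. Approximation by few polynomial pieces

Since $\|F_i^H\|\le c_H$ and $D\succeq0$, the energy $E=\|v\|^2/2+U$ satisfies $\frac{d}{dt}\sqrt{E+1}\le c_H\sqrt N$. Hence $E\le S^{O(1)}$ on $[0,T]$. Moreover, $\rho_e^2\le\max\{\tau_U^2,4E/g\}$ and $\|d_e\|-a\ge(b-a)/(1+\rho_e)$. There is therefore a $P=S^{O(1)}$ such that every trajectory from $\Omega_0$ stays in $\mathcal K_1$ up to time $T$, where
$$\mathcal K_j=\{z:\ \|z\|_\infty\le jP,\ \text{clearance}\ge1/(jP)\}.$$

**Lemma 2.** *There is a $\Lambda=S^{O(1)}$, $\Lambda\ge1$, with the following property. For every $z^*\in\mathcal K_2$, the cube of radius $1/\Lambda$ about $z^*$ lies in $\mathcal K_3$, and on it $F$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz.*

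*For $M\ge N^3$ there are also $r_0,\theta_0\in(0,1]$, independent of $z^*$ and with reciprocals $(SM)^{O(1)}$, such that $x\mapsto(\theta/r_0)F(z^*+r_0x)$ is $M$-admissible whenever $0<\theta\le\theta_0$.*

**Proposition 3.** *Let $n\ge2$ and $M\ge2n$. Suppose that $\widehat F$ is $M$-admissible and that $\dot x=\widehat F(x)$, $x(0)=0$. Then $[0,1]$ splits into $M^{O(\log^2n)}$ intervals, on each of which $x$ is within $2^{-n}$ of a polynomial curve of degree at most $M$.*

Appendix A-A proves Lemma 2, and Appendix B proves Proposition 3. Tangential and simultaneous switchings are allowed in both.

### D. Construction of cumulative hole area bounds

#### 1) Outline of bound construction

Set $\delta=2^{-S^c}$, where the absolute constant $c$ is large enough for the estimates below. In particular, we require $\delta\le\min\{r_s/6,1/(10P\Lambda)\}$. We first enclose the trajectory to accuracy $\delta$. We then integrate the hole area along the approximating curve, once with smaller disks and once with larger disks. Finally, we estimate the gap between the two integrals.

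#### 2) Enclosing the trajectory

**Proposition 4.** *In $2^{O(\log^3S)}$ bit operations one can compute a rational piecewise polynomial $\widehat z=(\widehat q,\widehat v)$ within $\delta/2$ of $z$ on $[0,T]$. Each piece has degree and bit length $S^{O(1)}$. Jumps between pieces are allowed.*

*Proof.* For an integer $n$, put $M=\max\{2n,N^3\}$ and $\Gamma=(M+1)^2$. Let $\theta$ be the largest power of two not exceeding $\min\{\theta_0,1/(24\Gamma\Lambda^2)\}$. Since $\Gamma$ and $1/\theta$ are polynomial in $S$ and $n$, we can choose $n=S^{O(1)}$ so that
$$12\Gamma2^{-n}(1+T/\theta)e^{\Lambda T}\le\delta/2.\tag{4}$$

Consider the exact solution $z^\circ$ on $[0,\theta]$ from a dyadic point $z^*\in\mathcal K_2$. The constant $z^*$ approximates it within $1/(2\Lambda)$. Suppose that a piecewise polynomial $y$ approximates it within $\epsilon\le1/(2\Lambda)$, and that $\epsilon'=\epsilon/(12\Gamma)$ is at least $2^{-n}$. We show how to halve the error.

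The Picard image $z^*+\int_0^tF(y)$ is within $\Lambda\theta\epsilon\le\epsilon'/2$ of $z^\circ$. By Appendix A-B, we can compute a piecewise polynomial $y'$ within $\epsilon'$ of $z^\circ$, in time polynomial in $S$ and the size of $y$.

Next we coarsen $y'$. Let $\Pi_I$ be the $L^2(I)$ projection onto polynomials of degree at most $M$. Its Legendre expansion bounds its norm on $L^\infty(I)$ by $\sum_{k\le M}(2k+1)=\Gamma$. Bisect $[0,\theta]$ recursively, and accept an interval $I$ when
$$\sup_I\|y'-\Pi_Iy'\|_\infty\le4\Gamma\epsilon'.$$
This is an exact sign test for univariate rational polynomials, which takes polynomial time [15].

The test succeeds whenever $z^\circ$ is within $\epsilon'$ of a polynomial of degree at most $M$ on $I$, because the left side is then at most $2(1+\Gamma)\epsilon'$. A rejected interval is therefore longer than $2^{-n}/\Lambda$ and contains in its interior a breakpoint of the partition given by Lemma 2 and Proposition 3. Hence only $M^{O(\log^2n)}$ intervals are examined. The algorithm does not need to know that partition.

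On each accepted interval, round the coefficients of $\Pi_Iy'$ in the local variable to $S^{O(1)}$ bits, with uniform error at most $\epsilon'$. The result is within $(4\Gamma+2)\epsilon'\le\epsilon/2$ of $z^\circ$. After at most $n$ rounds, the error is at most $12\Gamma2^{-n}$.

Start from a $2^{-n}$-approximation of $z_0$ and restart from the computed endpoint after each time step $\theta$. By induction, Grönwall's inequality and (4) bound the total error by $\delta/2$ and keep each restart point in $\mathcal K_2$. The cost is polynomial in $S$ and $M^{O(\log^2n)}$. ∎

#### 3) Integrating the hole area

**Proposition 5.** *On each piece of $\widehat q$, one can choose rational radii*
$$r^-\in[r_s-2\delta,r_s-\delta],\qquad r^+\in[r_s+\delta,r_s+2\delta]$$
*and compute the averages of $h_{r^\pm}(\widehat q(t))$ over that piece within $\delta$, in $S^{O(1)}$ bit operations.*

Appendix A-C gives the construction. Summing over the pieces gives rationals $I^\pm$ within $T\delta$ of $\int_0^Th_{r^\pm}(\widehat q)\,dt$. Define
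$$L_{T,m}=I^--2ST\delta,\qquad U_{T,m}=I^++2ST\delta .$$
Every agent is within $\delta$ of its approximation, so Lemma 1(1) gives
$$\int_0^Th_{r_s-3\delta}(q)\,dt-4ST\delta\le L_{T,m}\le J_T\le U_{T,m}\le\int_0^Th_{r_s+3\delta}(q)\,dt+4ST\delta.\tag{5}$$

We also test for holes at time $T$. The quantities $\|d_e\|/2$ and $R_f$ change by at most $\delta$ between $q(T)$ and $\widehat q(T)$, and at $\widehat q(T)$ their squares are rational. If none of the values at $\widehat q(T)$ lies in $[r^-,r^+]$, they determine the Čech complex of $q(T)$. We then report $\beta_1(q(T))$, computed by linear algebra. Otherwise we report no count.

#### 4) Estimating the gap

Let $\mathcal Y\subset\mathcal K_1$ consist of the states for which some $\|d_e\|/2$ or $R_f$ is within $3\delta$ of $r_s$. Let $\Theta(z_0)$ be the time the trajectory spends in $\mathcal Y$ before $T$. Lemma 1(2) and (5) give
$$U_{T,m}-L_{T,m}\le8ST\delta+\Theta(z_0).\tag{6}$$

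The functions defining $\mathcal Y$ are positively homogeneous of degree one in $q$. Each therefore contributes an interval of length at most $S^{O(1)}\delta$ on any ray from the origin of $\mathbb R^{2N}$. Polar coordinates give $|\mathcal Y|\le2^{S^{O(1)}}\delta$.

Along trajectories from $\Omega_0$, the backward flow is locally $e^{\Lambda T}$-Lipschitz, so it expands volume by at most $e^{4N\Lambda T}$. Thus there is a $V=2^{S^{O(1)}}$, independent of $c$, such that
$$|\{z_0\in\Omega_0:z(t)\in\mathcal Y\}|\le V\delta\qquad(0\le t\le T).$$
By Fubini's theorem and Markov's inequality, the set
$$\mathcal X_{T,m}=\{z_0\in\Omega_0:\ \Theta(z_0)>2^{-m-1}\ \text{or}\ z(T)\in\mathcal Y\}$$
has measure at most $(2^{m+1}T+1)V\delta\le2^{-m}$. Outside it, (6) is at most $2^{-m}$ and the hole count is reported.

We next compare with the lower bounds of [1], which we denote by $c_T^{\rm LB}$. They satisfy $c_T^{\rm LB}\le\int_0^Tq_T\,dt$, where $q_T$ is defined as follows [1, Appendix A-B]. Keep each edge independently with probability $\min\{1,T(4r_s^2-\|d_e\|^2)_+\}$. Then $q_T$ is the expected normalized area of the uncovered points around which a cycle of kept edges winds.

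An edge of length at least $2(r_s-3\delta)$ is kept with probability at most $24Tr_s\delta$. If no such edge is kept, the normalized area is at most $h_{r_s-3\delta}$, by identity (9) of Appendix B. It is at most $1$ in any case. Hence (5) gives
$$c_T^{\rm LB}\le L_{T,m}+(4ST+24S^5)\delta\le L_{T,m}+2^{-m}.$$

Finally, put $c_T=\max\{0,L_{1,1},\dots,L_{T,T}\}$, so that $c_T\le J_T$. For each $q$, Lemma 1(2) gives $h_{r_s-3\delta}(q)\ge h(q)$ for all small $\delta$. Fatou's lemma and (5) then give $\lim c_T\ge C$. Applying the Borel–Cantelli lemma to the sets $\mathcal X_{T,T}$ completes the proof of our main result.

**Theorem 6.** *Let the regularized model and $z_0\in\Omega_0$ be given as in Section IV-B. For integers $T,m\ge1$, the construction above uses $2^{O(\log^3(S_0+T+m))}$ bit operations and has the following properties.*

1. *For every $z_0$, any reported hole count is correct, and*
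$$c_T^{\rm LB}-2^{-m}\le L_{T,m}\le J_T\le U_{T,m}.$$
2. *Outside a subset of $\Omega_0$ of Lebesgue measure at most $2^{-m}$, the number of holes at time $T$ is reported and $U_{T,m}-L_{T,m}\le2^{-m}$.*
3. *The rational $c_T$ is computed in $2^{O(\log^3(S_0+T))}$ bit operations. For every $z_0$, we have $c_T\uparrow C\in[0,\infty]$. For almost every $z_0\in\Omega_0$, we have $0\le J_T-c_T\le2^{-T}$ for all large $T$.*

Part 3 contains the conclusion of [1, Theorem 4], and the inputs are the same. No trajectory data are supplied, although our method builds an enclosure of the trajectory internally. Part 2 also has a local form. Replacing $m$ by $m+4Nk$ makes the failure probability at most $2^{-m}$ for a uniform sample from any cube of side $2^{-k}$ in $\Omega_0$.

## V. A Three-Agent Example

**Proposition 7.** *Let $N=3$, $ZZ^\top=I$ and $b<2r_s$. Let $z_*$ be an equilateral triangle of side $2r_s$ at rest. Its trajectory never has a hole, but every neighborhood of $z_*$ contains an initial state with $|H_{r_s}(q(t))|\ge r_s^2/10$ for all $t\ge0$.*

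*Proof.* At $z_*$ the open disks are disjoint and all forces vanish.

Since $ZZ^\top=I$, the dynamics commute with relabelings and planar isometries. An equilateral triangle with equal radial velocities thus remains equilateral. While its side $\varrho$ exceeds $b$, it obeys
$$\ddot\varrho=-\varphi(\varrho)-3\alpha a_e^2\dot\varrho,\qquad0\le\varphi=O(a_e).$$
Start from $\varrho=2r_s-\epsilon$. Let $\mathcal V$ be the open set of positive initial speeds $\dot\varrho(0)$ for which $\dot\varrho$ stays positive until $\varrho>2r_s$. For these speeds it stays positive forever, since the later motion is free. We have $a_e=O(\epsilon^2)$ when $\varrho\ge2r_s-\epsilon$, so $\epsilon\in\mathcal V$ for small $\epsilon$.

Take the initial speed $\inf\mathcal V\le\epsilon$, which is not in $\mathcal V$. Continuous dependence gives $\dot\varrho\ge0$ for all time. If $\dot\varrho$ ever vanishes, then $\varphi$ must vanish there too, and the solution is constant by uniqueness. Otherwise $\varrho$ increases strictly without passing $2r_s$.

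In both cases $2r_s-\epsilon\le\varrho<2r_s$ forever. The hole has area at least $\sqrt3\varrho^2/4-\pi r_s^2/2$, which exceeds $r_s^2/10$ for small $\epsilon$. ∎

Supply $z_*$ with approximations whose errors are strictly below the requested tolerances. Any output is based on finitely many of them, and these are also valid throughout a neighborhood of $z_*$. Consequently, no algorithm in this input model can, for all safe initial states, decide eventual closure, decide whether $C<\infty$, or produce upper bounds converging to $J_T$ or to $C$. In particular, Theorem 6(2) needs an exceptional set.

## VI. Conclusion and Future Work

The lower bounds of Liu and Bhattacharya can be matched, up to exponentially small error, in quasi-polynomial time. For all but an exponentially small set of initial states, the same computation determines the finite-horizon cost and the number of holes at a given deadline. Proposition 7 rules out a test of eventual closure that works for every input.

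We do not know whether polynomial time is possible. The constants in our analysis are large, and we have not implemented the method. The ideal controller of [1], which uses the exact harmonic projector, is also outside our analysis.

## Appendix A. Constructions

We use two standard facts [15], [16]. The real roots of a rational univariate polynomial can be isolated, and all its complex roots approximated, in time polynomial in the degree, bit length and precision. Arithmetic and comparison for algebraic numbers of bounded degree also take polynomial time.

We also need the estimate
$$|\chi^{(k)}|\le C_0^k\,k!^2\qquad(k\ge1),\tag{7}$$
with $C_0$ absolute. For $0<x\le1/2$ and a small absolute $c_1>0$, the formula for $\chi$ is holomorphic and $O(e^{-1/(2x)})$ on the disk of radius $c_1x$ about $x$. Cauchy's estimate and $x^{-k}e^{-1/(2x)}\le2^kk!$ prove (7) there. The identity $\chi(1-x)=1-\chi(x)$ covers the rest.

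### A. Construction of $F_\Sigma$

We prove Lemma 2. Fix $z^*\in\mathcal K_2$. In this subsection, "near" means within a sufficiently small radius $S^{-O(1)}$.

*Guards.* For a pair $e$, take $\xi_e=b-\|d_e\|$. Its repulsive force is $(\xi_e)_+^2$ times a rational function of $d_e$ and $\|d_e\|$, whose denominator is at least $S^{-O(1)}$ at $z^*$.

For a triple $f=\{i,j,k\}$, let $jk$ be a longest side at $z^*$, and put
$$\xi_f=(q_j-q_i)^\top(q_k-q_i),\qquad\Delta_f=\det(q_j-q_i,q_k-q_i).$$
The corresponding inner products at $j$ and $k$ are at least $a^2/2$ at $z^*$, so those two angles stay acute nearby. Hence
$$4R_f^2=\|q_j-q_k\|^2\big(1+(\xi_f)_+^2/\Delta_f^2\big).\tag{8}$$
If $\xi_f(z^*)\le-a^2/2$, the last term is absent near $z^*$ and we delete it. Otherwise the angle at $i$ is between $60^\circ$ and $120^\circ$, so $|\Delta_f(z^*)|\ge a^2/2$. There are at most $N^3$ guards.

*Holomorphic extension.* Temporarily regard all $(\xi_\nu)_+^2$, $a_e$ and $b_f$ as independent complex variables near their values at $z^*$.

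The filter is bounded by $S^{O(1)}$ in this region. To see this, let $\mathcal E$ be a complex matrix with operator norm at most $1/(4S^2)$, and put $X_k=T_k(\widetilde L+\mathcal E)$. The Chebyshev recurrence gives
$$X_k=T_k(\widetilde L)+\mathsf U_{k-1}(\widetilde L)\mathcal E+2\sum_{l=1}^{k-1}\mathsf U_{k-1-l}(\widetilde L)\mathcal EX_l,$$
where the Chebyshev polynomials of the second kind satisfy $\|\mathsf U_l(\widetilde L)\|\le l+1$. Induction gives $\|X_k\|\le2$ for $k\le d$.

Apart from the filter, the formulas for the repulsion, damping, raw forces and arguments of $\chi$ have bounded depth. They use sums of polynomially many terms, binary products, reciprocals and square roots. The arguments of the reciprocals and square roots are at least $S^{-O(1)}$ at $z^*$; for example, $\det G_i\ge\lambda_R^2$. All these formulas are therefore holomorphic and bounded by $S^{O(1)}$ nearby.

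*The cap.* Put $\lambda_0=1$. If $\|F_j^{\rm raw}(z^*)\|\le c_H/2$, put $\lambda_j=1$. Otherwise put $\lambda_j=c_H((F_j^{\rm raw})^\top F_j^{\rm raw})^{-1/2}$. Near $z^*$ these functions are holomorphic and bounded by $4$, and $\lambda=\min_j\lambda_j$ at real states. Cauchy's estimates, together with the Lipschitz bounds for $\chi$ and $(\xi_\nu)_+^2$, now give the constant $\Lambda$.

*Substitution.* Replace each occurrence of $\chi$ by its Taylor polynomial of degree $M-1$ about its argument $s^*$ at $z^*$. Suppose $|s-s^*|\le1/(2C_0M)$. By (7), the error is at most $2^{-M}$ for real $s$, and the polynomial differs from $\chi(s^*)$ by at most $2C_0M|s-s^*|$ for complex $s$.

Choose $r_0=(SM)^{-O(1)}$ small. For a guard with no zero on the real cube of radius $r_0$, substitute the correct branch of $(\xi_\nu)_+^2$ and discard the guard. Every remaining guard is bounded by $S^{O(1)}r_0\le1$ on the polydisc. Substitute $\xi_\nu^2$ if $\nu\in\Sigma$ and $0$ otherwise. All these substitutions stay inside the region of holomorphy.

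A sign error of size at most $\delta$ changes $(\xi_\nu)_+^2$ by at most $\delta^2$. The resulting field thus differs from $F$ by at most $S^{O(1)}(\delta^2+2^{-M})$. It has the required form, with $Y$ proportional to $(0,F^{\rm raw})$. Divide the $\lambda_j$ by $4$ and multiply $Y$ by $4$. Taking $\theta_0/r_0=(SM)^{-O(1)}$ small enough gives admissibility. ∎

### B. Construction of the Picard image

Let $y$ be a rational polynomial curve in $\mathcal K_3$, of degree and bit length $S^{O(1)}$. We compute a piecewise polynomial approximation of $F\circ y$ to any prescribed $L^1$ error $2^{-S^{O(1)}}$, in time $S^{O(1)}$. Exact integration then gives the Picard image. We work with $n'=S^{O(1)}$ bits.

First cut at the real roots of the nonzero inner-product polynomials that determine which triangles are acute. On each resulting interval, $R_f$ is either half a side length or is given by (8) with $|\Delta_f|\ge a^2/2$.

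Now $F$ is a composition of a bounded number of layers. Each layer is one of the following:

- a polynomial map of degree $S^{O(1)}$, evaluated by the displayed sums and products or by the Chebyshev recurrence;
- maxima of polynomially many entries, including positive parts;
- coordinatewise applications of $\chi$, $1/x$ or $\sqrt x$.

Write the cap as $c_H/\sqrt{\max\{c_H^2,\max_j\|F_j^{\rm raw}\|^2\}}$. Then all arguments of $1/x$ and $\sqrt x$ lie in $[S^{-O(1)},S^{O(1)}]$.

On slightly enlarged ranges, interpolate each of the three scalar functions at $n'$ equally spaced nodes in cells of length $(Sn')^{-O(1)}$. The interpolation remainder and (7) give error at most $2^{-n'}$.

Propagate piecewise polynomials through the layers. Cut whenever an argument crosses a cell boundary or two entries of a maximum change order. Enclose each cut in a rational interval of length $2^{-n'}$, and set the final approximation to zero on those intervals.

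Each layer increases the degrees, bit lengths and number of pieces polynomially, and it amplifies errors by at most $2^{S^{O(1)}}$. There are boundedly many layers, so the total $L^1$ error is at most $2^{S^{O(1)}}(n')^{O(1)}2^{-n'}$. A sufficiently large $n'=S^{O(1)}$ completes the construction. ∎

### C. Construction of the area integrals

We prove Proposition 5. Rescale the piece to $[0,1]$, and consider the polynomials in $t$
$$\|d_e\|^2,\qquad4r^2-\|d_e\|^2,\qquad\prod_{e\subset f}\|d_e\|^2-4r^2\Delta_f^2 .$$
For circles of radius $r$, these detect coincidences, tangencies and triple intersections. Since $\|d_e\|>a$ on the piece, at most $N^3$ positive values of $r$ make one of them identically zero. Testing $N^3+1$ rational candidates gives a radius in the required interval for which none is identically zero.

Approximate all their complex roots within $2^{-n'}$, where $n'=S^{O(1)}$. Bisect $[0,1]$ to depth at most $n'$. Keep an interval $I$ as soon as every root is certified to be farther than $16|I|$ from its midpoint. Each root causes $O(1)$ subdivisions per level. Thus $S^{O(1)}$ intervals are kept, and the rest have total length $S^{O(1)}2^{-n'}$. We discard the rest, using $0\le h_r\le1$.

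On a kept interval, the arrangement of circles has constant combinatorial type. Its vertices are
$$p=\tfrac12(q_i+q_j)\pm\big(r^2/\|d_e\|^2-\tfrac14\big)^{1/2}d_e^\perp,\qquad e=\{i,j\}.$$
They extend holomorphically to the disk of radius $16|I|$. On the concentric disk of radius $8|I|$, the polynomial $\|d_e\|^2$ has modulus at least $2^{-2M}a^2$, as one sees by factoring it. The vertices are therefore bounded there by $2^{S^{O(1)}}$.

By Green's formula, the hole area is a fixed sum of terms $\frac12(r^2\vartheta+\det(q_i,p'-p))$. Here $p,p'$ are the ends of a boundary arc and $\vartheta$ is its signed angle. The polar angle of $p-q_i$ has derivative $\det(p-q_i,\dot p-\dot q_i)/r^2$. Hence the area extends holomorphically to the disk of radius $7|I|$, with bound $2^{S^{O(1)}}$.

Interpolation at $k$ equally spaced nodes of $I$ has error at most $2^{S^{O(1)}}6^{-k}$, so $k=S^{O(1)}$ suffices. At each node the centers are rational. We construct the arrangement using algebraic numbers of bounded degree and evaluate Green's formula to polynomially many bits. This precision absorbs the factor $2^{O(k)}$ by which interpolation amplifies errors in the nodal values. Integrating the interpolants gives the required average. ∎

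## Appendix B. Proofs

*Proof of Lemma 1.* Join two agents by a segment when their distance is below $2r$. Let $\mathcal W_r$ be the set of points around which some cycle of this graph has nonzero winding number.

A point outside a bounded planar open set lies in a bounded complementary component exactly when a closed curve in the set winds around it. The graph lies in $A_r$. Every closed curve in $A_r$ is homotopic within $A_r$ to a closed walk in the graph, because disks and unions of two overlapping disks are simply connected. Therefore
$$H_r=\mathcal W_r\setminus A_r.\tag{9}$$
This proves (2). It also places $H_r$ in the convex hulls of the graph components, so $|H_r|\le4r^2N^2$ and $h_r\le1$.

In (1), each disk $B(q_i,r)$ lies in $B(q_i',r')$. Hence
$$H_r(q)\subset H_{r'}(q')\cup\big(A_{r'}(q')\setminus A_r(q)\big).$$
The last set has area at most $\pi N(r'^2-r^2)$, which proves (1).

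Finally, for small $\epsilon$ and every $q'$ that moves each agent by at most $\epsilon$, parts (2) and (1) give $h_r(q)\le h_{r-\epsilon}(q)\le h_r(q')+\epsilon/(3r_s)$. This is lower semicontinuity. ∎

The next lemma controls the cap. In its application, $w$ is the amount by which one fixed branch exceeds the minimum.

**Lemma A.** *Let $2\le n\le M$ and $0<\omega\le2^{-6}$, and let $J$ be a compact interval of length at most $\omega$. For at most $M$ indices $j$, let $\psi_{j,0},\dots,\psi_{j,M}\in C^1(J)$. Suppose that $w=\max_j\psi_{j,0}$ takes values in $[0,2]$, that $|\psi_{j,M}|\le\omega^M$, and that*
$$\psi_{j,l}'=\psi_{j,l+1}+\gamma_{j,l}w,\qquad|\gamma_{j,l}|\le\omega^{l+1}\qquad(0\le l<M).\tag{10}$$
*Suppose also that each $\gamma_{j,l}$ is continuous and within $2^{-n}$ of a polynomial of degree at most $M$.*

*Then the zeros of $w$ can be covered by $M^{O(\log n)}$ closed subintervals, each of which either has length at most $\omega^3$ or satisfies $w\le4^{-n}$ throughout.*

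*Proof. Step 1: the quantity to be bounded.* A *$\mu$-train* is a sequence of zeros $t_1<t_2<\cdots$ of $w$ such that $t_{p+1}-t_p\ge\omega^3$ and $\max_{[t_p,t_{p+1}]}w\ge\mu$. Let $\mathcal N(I,\mu)$ be the largest number of points in such a train in a closed interval $I\subset J$.

Choose a train greedily from the left. The zeros between $t_p$ and the next chosen point, or the end of $I$, lie within $\omega^3$ of $t_p$ or precede the first later time at which $w=\mu$. Thus the zeros in $I$ are covered by at most $\mathcal N(I,\mu)$ closed subintervals, each of length at most $\omega^3$ or with $w\le\mu$.

For integers $\ell\ge0$, define the nondecreasing function
$$\Psi(\ell)=1+\max\Big\{\mathcal N(I,\mu):\ \mu\ge4^{-n},\ \int_Iw\le2^\ell\mu\Big\}.$$
Since $\int_Jw\le1$, it suffices to prove that $\Psi(2n)\le M^{O(\log n)}$.

Fix $I$ and $\mu$ as in this definition, and fix a train in $I$. For each $t_p$ except the last, let $x_p$ be the first later time with $w(x_p)=\mu$. Call $[t_p,x_p]$ a *rise*, and assign it a type $j$ with $\psi_{j,0}(x_p)=\mu$. The rises are disjoint. We count those of one fixed type $j$.

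Write $\psi_0=\psi_{j,0}-\mu$, $\psi_l=\psi_{j,l}$ for $l\ge1$, and $\gamma_l=\gamma_{j,l}$. Equation (10) still holds. On each rise, $\psi_0$ passes from a value at most $-\mu$ to $0$.

*Step 2: removing the input.* On a subinterval $I'$, let $\mathcal I$ denote integration from the left endpoint, and put $G=\max_l\sup_{I'}|\gamma_l|$. For $r\le M$, set
$$u_r=\psi_0-\sum_{l<r}\mathcal I^{l+1}(\gamma_lw).$$
By (10),
$$u_r^{(r)}=\psi_r,\qquad|u_r-\psi_0|\le2G\int_{I'}w.\tag{11}$$
Suppose that $G\int_{I'}w\le\mu/16$. Since $\omega^M\le\mu/8$, Taylor's theorem for $u_M$ puts $\psi_0$ within $\mu/4$ of a polynomial of degree less than $M$. That polynomial crosses $-\mu/2$ on every rise contained in $I'$. Hence
$$G\int_{I'}w\le\mu/16\quad\Longrightarrow\quad\text{at most $M$ rises start in $I'$.}\tag{12}$$
Dividing $I$ into intervals with $\int w\le\mu/16$ and summing over types gives the base estimate $\Psi(\ell)=O(2^\ell M^2)$.

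*Step 3: weak and strong coupling.* Let $200\le\ell\le2n$ and $\ell'=\lfloor\ell/5\rfloor$, so that $\ell'+2\le n$. Let $\pi_l$ be the polynomial approximating $\gamma_l$, and note that $|\pi_l|\le1$. Cut $I$ wherever a nonconstant $\pi_l$ equals $\pm2^{-r}$ for some $0\le r\le\ell'+1$. There are $M^{O(1)}$ cuts, and each meets at most one rise.

On each resulting piece $I_0$, one of two alternatives holds.

- *Weak coupling:* $|\gamma_l|\le2^{-\ell'}$ for every $l$.
- *Strong coupling:* there are $k<M$ and $\sigma\ge2^{-\ell'-2}$ such that $\gamma_k$ has constant sign, $|\gamma_k|\ge\sigma$, and $|\gamma_l|\le5\sigma$ for every $l$.

Indeed, the first holds if all $|\pi_l|\le2^{-\ell'-1}$ on $I_0$. Otherwise take the least $r$ such that some $|\pi_k|$ exceeds $2^{-r}$ somewhere on $I_0$, and put $\sigma=2^{-r-1}$.

In the weak case, cover the zeros in $I_0$ as in Step 1, at level $2^{\ell'}\mu$. This uses at most $\Psi(\ell-\ell')$ intervals. A short interval contains at most two of the points $t_p$, and (12) applies to the others. So $I_0$ contains at most $M\Psi(\ell-\ell')$ rises.

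*Step 4: strong coupling.* Group the rises contained in $I_0$ into blocks of $6(M+1)$ consecutive rises, leaving fewer than $6(M+1)$ over. Call the convex hull of a block a *window*. A window has *level* $\nu\in\{\mu,2\mu,4\mu,\dots\}$ if the maximum of $w$ on it lies in $[\nu,2\nu)$. There are $O(n)$ levels. The integral of $w$ over a window of level $\nu$ is at most $\nu/32$.

**Claim.** *There are no $M+1$ windows of level $\nu$ such that the integral of $w$ between each one and the next is at least $4\sigma^{-4}\nu$.*

Assume the claim for the moment. Group the windows of level $\nu$ from left to right. Start a new group when the integral between the first window of the current group and the window under consideration reaches $4\sigma^{-4}\nu$. By the claim, there are at most $M$ groups.

The integral of $w$ over the convex hull of a group is at most $5\sigma^{-4}\nu\le2^{4\ell'+11}\nu$. The left endpoints of its windows form a $\nu$-train. Each group thus has at most $\Psi(4\ell'+11)$ windows.

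Summing over levels, pieces and types gives
$$\Psi(\ell)\le M^{O(1)}\big[\Psi(\ell-\ell')+\Psi(4\ell'+11)\big]\le M^{O(1)}\Psi(\lfloor0.9\ell\rfloor).$$
After $O(\log n)$ iterations, the base estimate applies with $\ell<200$. This proves the lemma, subject to the claim.

*Step 5: small values inside windows.* In a window of level $\nu$, take the right endpoint of every second rise. This gives $3(M+1)$ zeros of $\psi_0$, separated by at least $\omega^3$. By (11) on the window, $|u_r|\le\sigma\nu$ at these points.

Let $r\in\{k,k+1\}$. The mean value theorem for divided differences, applied to any $r+1$ of these zeros, gives a point in their convex hull where
$$|\psi_r|\le(2/\omega^3)^r\sigma\nu\le\sigma^{-3}\nu.\tag{13}$$
The last inequality uses $\sigma\le|\gamma_k|\le\omega^{k+1}$.

Suppose that the windows $W_0<\dots<W_M$ contradict the claim. Using three consecutive sets of $M+1$ zeros in $W_p$, choose points $s_p^-<s_p<s_p^+$ such that (13) holds for $\psi_k$ at $s_p^\pm$ and for $\psi_{k+1}$ at $s_p$. For $1\le p\le M$, put
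$$Q_p=\int_{s_{p-1}^+}^{s_p^-}w\ge4\sigma^{-4}\nu .$$
Because $w\ge0$ and $\gamma_k$ has constant sign, integrating (10) gives
$$\Big|\int_{s_{p-1}^+}^{s_p^-}\psi_{k+1}\Big|\ge\sigma Q_p-2\sigma^{-3}\nu\ge\sigma Q_p/2 .$$
The interval has length at most $2^{-6}$, so $|\psi_{k+1}|$ reaches $32\sigma Q_p$ on it. Also $\int_{s_{p-1}}^{s_p}w\le Q_p+\nu/16$. For $r=k+1$, the heights $H_p=\max_{[s_{p-1},s_p]}|\psi_r|$ therefore satisfy
$$H_p\ge\max\Big\{2|\psi_r(s_{p-1})|,\ 2|\psi_r(s_p)|,\ 20\sigma\int_{s_{p-1}}^{s_p}w,\ \mu\Big\}\tag{14}$$
on $M$ consecutive intervals.

*Step 6: a Rolle argument.* We show that if (14) holds for $\psi_r$ on $L\ge2$ consecutive intervals and $r<M$, then it holds for $\psi_{r+1}$ on $L-1$ consecutive intervals.

Split the $p$th interval at a point where $|\psi_r|=H_p$. On the two parts, $\psi_r$ changes by at least $H_p/2$, in opposite directions. The term $\gamma_rw$ in (10) accounts for at most $H_p/4$ of either change. Hence $\psi_{r+1}$ takes values of both signs with modulus at least $H_p/(4\omega)\ge2H_p$. Choose a zero $s_p'$ of $\psi_{r+1}$ between the two points where these values occur.

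The interval $[s_p',s_{p+1}']$ contains one such point from each of the two old intervals that it meets. Its new height is thus at least $2\max\{H_p,H_{p+1}\}\ge H_p+H_{p+1}$. It lies in the union of those two intervals, and $\psi_{r+1}$ vanishes at its ends. So (14) is inherited.

After $M-k-1\le M-1$ repetitions, at least one interval remains, and $|\psi_M|$ reaches $\mu$ on it. This contradicts $|\psi_M|\le\omega^M<\mu$ and proves the claim. ∎

*Proof of Proposition 3.* Admissibility gives $\|\widehat F\|_\infty\le3\varsigma$, so $\|x(t)\|_\infty\le3\varsigma$ on $[0,1]$.

Call an interval *$\epsilon$-regular* if $x$ is within $\epsilon$ on it of a curve $\zeta$ that is holomorphic for $|t|<3$, real for real $t$, and bounded by $1/4$. Every interval of length at most $\epsilon$ is $\epsilon$-regular, and $[0,1]$ is $1/4$-regular.

Let $\phi$ be holomorphic and bounded by $1$ on the polydisc of radius $1/2$. By Cauchy's estimates, it is $4$-Lipschitz on the polydisc of radius $1/4$. Moreover, $\phi\circ\zeta$ is within $2^{-M}$ of its Taylor polynomial of degree $M$ on $[0,1]$. Thus, for any curve $y$ bounded by $1/4$ and within $\epsilon$ of $\zeta$,
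$$\phi\circ y\ \text{is within }4\epsilon+2^{-M}\text{ of a polynomial of degree at most }M.\tag{15}$$

Give an interval the label $(k,\omega)$ if it is $2^{-k}$-regular and has length at most $\omega^2$. We prove the following refinement rule:

> For $2\le k\le n$ and $\omega\le2^{-6}$, an interval with label $(k,\omega)$ splits into $M^{O(\log n)}$ intervals, each with label $(2k,\omega)$ or $(k,\omega^2)$.

*Freezing the guards.* Put $\epsilon=2^{-k}$, so that $2^{-M}\le\epsilon^2$. By (15), every $\xi_\nu\circ x$ is within $5\epsilon$ of a polynomial of degree at most $M$. Cutting at the sign changes of these polynomials gives at most $M^2+1$ intervals $J$. On each, one set $\Sigma$ agrees with all guard signs up to $5\epsilon$.

Let $\widetilde x$ solve $\dot{\widetilde x}=F_\Sigma(\widetilde x)$ on $J$, with the same initial value as $x$. Then $\|\widetilde x\|_\infty\le5\varsigma$. The field $F_\Sigma$ is $12\varsigma$-Lipschitz on the cube of radius $1/4$. Hence (3) and Grönwall's inequality give
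$$\|\widetilde x-x\|_\infty\le52\varsigma\epsilon^2\le\epsilon^2/2.\tag{16}$$

*Following one branch.* Fix an index $i$ and put $X_i=X+\lambda_iY$. Define the Lie derivatives
$$\phi_{j,l}=(X_i\cdot\nabla)^l(\lambda_i-\lambda_j).$$
From the polydisc of radius $3/4$, the complex flow of $X_i$ stays in the unit polydisc for $|t|<1/(8\varsigma)$. Cauchy's estimate along this flow gives, on the smaller polydisc,
$$|\phi_{j,l}|\le2\,l!\,(8\varsigma)^l\le2(0.08)^l\qquad(l\le M).$$
It follows that $|Y\cdot\nabla\phi_{j,l}|\le8\varsigma\le1$ on the polydisc of radius $1/2$.

Along $\widetilde x$, let $w_i=\lambda_i-\min_j\lambda_j=\max_j\phi_{j,0}$, so that $0\le w_i\le2$ and $\dot{\widetilde x}=X_i-w_iY$. In the rescaled time $t/\omega$, the functions
$$\psi_{j,l}=\omega^l\phi_{j,l}(\widetilde x),\qquad\gamma_{j,l}=-\omega^{l+1}(Y\cdot\nabla\phi_{j,l})(\widetilde x)$$
satisfy (10) with $w=w_i$, on an interval of length at most $\omega$. They also satisfy $|\psi_{j,M}|\le\omega^M$. By (15) and (16), each $\gamma_{j,l}$ is within $\omega(8\epsilon+2^{-M})\le\epsilon$ of a polynomial of degree at most $M$.

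Apply Lemma A with $k$ in place of $n$. In the original time, the zeros of $w_i$ are covered by $M^{O(\log n)}$ intervals, each of length at most $\omega^4$ or with $w_i\le\epsilon^2$.

*Combining the branches.* Cut $J$ at the endpoints of these covers, for all $i$. The midpoint of any resulting piece is a zero of some $w_i$, so the piece lies in one of the covering intervals for that $i$.

If that covering interval is short, the piece has label $(k,\omega^2)$. Otherwise $w_i\le\epsilon^2$ on the piece, and $\widetilde x$ is within $2\varsigma\epsilon^2$ of the integral curve of $X_i$ with the same initial value. This curve is holomorphic for $|t|<3$ and bounded by $13\varsigma\le1/4$. By (16), the piece has label $(2k,\omega)$. This proves the rule.

*Iteration.* Start with $2^{12}$ intervals with label $(2,2^{-6})$. Refine until $k>n$ or $\omega^2\le2^{-n-1}$. Each refinement doubles either $k$ or $\log(1/\omega)$, so the depth is $O(\log n)$. There are $M^{O(\log^2n)}$ final intervals, and all are $2^{-n-1}$-regular. Replacing each $\zeta$ by its Taylor polynomial of degree $M$ adds an error of at most $2^{-M}\le2^{-n-1}$. ∎
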